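# A Maximum Principle for Singular Vector Rotation in Deep Linear Networks at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep linear networks trained with a large learning rate can oscillate in a few singular values while their singular vectors stay fixed. For deep networks, existing proofs start at or near a configuration that already has this structure. We show how the oscillation itself can produce it.

Our main tool is a maximum principle in depth. It bounds the accumulated rotation of every hidden layer by that of the end-to-end matrix, plus the initial imbalance. It holds for all widths, depths, losses and initializations, under a step condition that involves the residual and does not bound the sharpness.

We then obtain a global theorem for scalar-output networks of depth at least three with whitened inputs. We use a safeguarded learning rate and start from almost any initialization with smaller loss than the zero network. At or beyond the stability threshold, the weights split asymptotically into one balanced singular path and a remainder that receives no gradient. Up to 1.35 times the threshold, the safeguard acts only finitely often. Above the threshold and up to 1.05 times it, all weights converge to a period-2 orbit with fixed singular vectors.

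## 1 Introduction

Gradient descent (GD) with a large learning rate $\eta$ often operates at the edge of stability, where the sharpness is near $2/\eta$ and the loss oscillates [3]. The manuscript [1] reports that these oscillations are carried by a few singular values of the weight matrices, with nearly motionless singular vectors. For deep linear networks (DLNs) initialized at $W_L=0$ and $W_\ell=\alpha I$, it proves that the singular vectors are exactly invariant. It also conjectures that the singular values of different layers become equal.

This leaves open where the invariant subspace comes from. The initialization of [1] is aligned with the target after one step. A generic initialization is not, and gradient flow cannot repair this. The flow conserves the imbalance matrices $D_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$ [4], whereas a balanced singular path forces every $D_\ell$ to be singular. If the structure appears from a generic start of order one, finite steps must have created it.

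We identify a mechanism that does so. A finite step that rotates the singular vectors of a hidden layer uses up imbalance, and a suitably weighted total imbalance can be replenished only at the two ends of the network.

**Our Contributions.**

- **A Maximum Principle in Depth.** Under the step condition of Definition 2, hidden rotation is controlled by end-to-end rotation and initial imbalance, with constants independent of the widths (Theorem 1). The result allows any data, rank, loss, schedule or mini-batching.
- **Emergence of Invariant Subspaces.** For a fixed loss, suppose also that the end-to-end rotation is square-summable, the product is bounded, and the learning rate is bounded below. Then at every limit point the gradient acts only on aligned, balanced singular values (Theorem 2). For rank-one targets, square-summability holds whenever the two outer layers are individually stable (Proposition 1).
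- **Global Dynamics beyond the Edge.** For scalar outputs, whitened inputs and $L\ge3$, we enforce the step conditions by backtracking and make no assumption on the trajectory. We prove alignment and balancing from almost every initialization that beats the zero network. In an explicit range of $\eta$, we prove convergence to a period-2 orbit of plain GD (Theorem 3).

**Related Works.** Balancing by large steps is known at depth two [6, 7, 8], at width one [5], and when the singular vectors are assumed stationary [2]. The closest result that allows misaligned deep layers is due to MacDonald and Vidal [9]. They prove convergence to a period-2 orbit from a neighborhood of the flattest minima, for $\eta$ slightly above the threshold. Their theorem allows higher rank and gives rates. Ours starts arbitrarily far from those minima and covers learning rates a fixed factor above the threshold at every depth. Appendix A gives further discussion.

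**Notation and Organization.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. We set $W_{j:i}=W_j\cdots W_i$, which is the identity if $j<i$. Section 2 gives the setting, Section 3 states the results, and Appendix B proves them.

## 2 Background

### 2.1 Deep Matrix Factorization

Let $L\ge2$, let $\Theta=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, and put $P=W_{L:1}$. Our main example is

$$f(\Theta)=\tfrac12\|P-M\|^2.\tag{1}$$

We study updates of the form

$$W_\ell(t+1)=W_\ell(t)-\eta_tG_\ell(t),\qquad G_\ell=W_{L:\ell+1}^\top R\,W_{\ell-1:1}^\top .\tag{2}$$

GD on (1) has $R=P-M$, and GD on a loss $\varphi(P)$ has $R=\nabla\varphi(P)$. Theorem 1 allows an arbitrary sequence $R(t)$.

### 2.2 Torque, Admissible Steps and Split Networks

For $0\le\ell\le L$, put $N_\ell=W_{L:\ell+1}^\top R\,W_{\ell:1}^\top$. Then

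$$N_\ell=G_\ell W_\ell^\top,\qquad N_{\ell-1}=W_\ell^\top G_\ell,\qquad N_0=P^\top R,\qquad N_L=RP^\top .\tag{3}$$

**Definition 1 (Torque).** The torque at level $\ell$ is $m_\ell=\frac12\|N_\ell-N_\ell^\top\|^2$. The accumulated rotation is $T_\ell(n)=\sum_{t<n}\eta_t^2m_\ell(t)$.

To explain the name, we use the elementary inequality

$$(\alpha p-\alpha'q)^2+(\alpha'p-\alpha q)^2\ge(\alpha-\alpha')^2(p^2+q^2),\qquad\alpha,\alpha'\ge0.\tag{4}$$

If $W_\ell=\sum_i\sigma_iu_iv_i^\top$ is a full SVD, padded to be square, then (4) gives

$$\sum_{i,j}(\sigma_i-\sigma_j)^2(u_i^\top G_\ell v_j)^2\le m_{\ell-1}+m_\ell .$$

The torques thus control the part of the update that mixes singular vectors across a spectral gap. The end torques $m_0,m_L$ depend only on $P$ and $R$. We also use

$$C_\ell=W_{\ell+1}G_\ell-G_{\ell+1}W_\ell,\qquad 1\le\ell<L.$$

**Definition 2 (Admissible Step).** Fix $0<\kappa<\tan\frac{\pi}{2L}$. Step $t$ is admissible if $\eta_t\rho(t)\le\kappa$, where

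$$\rho=\max_{1\le\ell<L}\|W_{L:\ell+2}^\top R\,W_{\ell-1:1}^\top\|_2 .$$

This condition holds near every zero of (1), however sharp. On a balanced singular path, it limits the relative change of the singular value in one step to $\kappa$. The end-to-end singular value may therefore change by a constant factor.

**Definition 3 (Split Network).** The network $\Theta$ is split if there are $k\ge0$ and matrices $U_\ell\in\mathbb R^{d_\ell\times k}$ with orthonormal columns such that, for all $\ell$,

$$W_\ell=U_\ell\Sigma U_{\ell-1}^\top+B_\ell,\qquad U_\ell^\top B_\ell=0,\qquad B_\ell U_{\ell-1}=0,\qquad G_\ell=U_\ell\Delta U_{\ell-1}^\top .$$

Here $\Sigma$ is positive diagonal, $\Delta$ is invertible diagonal, and neither depends on $\ell$.

At a split network, a step changes $k$ singular values, equally in all layers, and nothing else. Critical points are the case $k=0$.

## 3 Theoretical Results

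### 3.1 A Maximum Principle for Deep Linear Networks

**Lemma 1 (One Step).** *For an admissible step and $1\le\ell<L$,*

$$\|D_\ell(t+1)\|^2-\|D_\ell(t)\|^2\le2\eta_t^2\Big[(1+\kappa^2)(m_{\ell-1}+m_{\ell+1})-(1-\kappa^2)(2m_\ell+\|C_\ell\|^2)\Big].$$

Write $\kappa=\tan(\omega/2)$, so that $0<\omega<\pi/L$. Set

$$\gamma=2\Big(\cos\omega-\cos\frac\pi L\Big)>0,\qquad w_\ell=\sin\frac{\pi\ell}L,\qquad \mathcal H=\frac1{2(1+\kappa^2)}\sum_{\ell=1}^{L-1}w_\ell\|D_\ell\|^2 .$$

**Theorem 1 (Maximum Principle).** *Consider (2) with any widths, any initialization and any sequence $R(t)$. Suppose all steps are admissible. Then*

$$\mathcal H(t+1)-\mathcal H(t)\le\eta_t^2\Big[w_1(m_0+m_L)-\sum_{\ell=1}^{L-1}w_\ell\big(\gamma m_\ell+\cos\omega\,\|C_\ell\|^2\big)\Big].\tag{5}$$

*Moreover, for every $n$ and $\ell$,*

$$T_\ell(n)\le\frac{\max\{T_0(n),T_L(n)\}}{\cos(L\omega/2)}+\frac1{2\gamma}\sum_{j=1}^{L-1}\|D_j(0)\|^2 .\tag{6}$$

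**Remarks.** The last term in (6) does not grow with time. Hidden layers can therefore keep rotating at a nonvanishing rate only if the end-to-end matrix does.

The end torques vanish identically when $d_0=d_L=1$, even with noisy labels. They also vanish, at any rank, when the loss depends only on the singular values of $P$. In these cases $\mathcal H$ is a Lyapunov function for admissible steps, whether the loss decreases, oscillates or is chaotic.

**Theorem 2 (Emergence of Invariant Subspaces).** *Let $R=\nabla\varphi(P)$ with $\varphi\in C^1$. Suppose that all steps are admissible, $\inf_t\eta_t>0$, and $T_0(\infty)+T_L(\infty)<\infty$. Suppose also that $P(t)$ is bounded, which is automatic for the loss (1).*

*Then the weights are bounded, all $m_\ell(t)$ and $\|C_\ell(t)\|^2$ are summable, and every limit point of $\Theta(t)$ is split.*

The next result controls the end torques for matrix factorization.

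**Proposition 1 (End Torques).** *Consider GD on (1). Let $\sigma_1uv^\top$ be a leading singular component of $M$, and put $E=M-\sigma_1uv^\top$. Suppose that for some $\beta>0$ and all $t$,*

$$\eta_t(\|W_{L:2}\|_2^2+\beta)\le2,\qquad\eta_t(\|W_{L-1:1}\|_2^2+\beta)\le2.\tag{7}$$

*The second condition is not needed if $d_L=1$. Then*

$$\max\{T_0(n),T_L(n)\}\le\frac{4\sigma_1^2}{\beta}\big(\|W_1(0)\|^2+\|W_L(0)\|^2\big)+\frac{16\sigma_1^2}{\beta^2}\,n\|E\|^2 .$$

**Remarks.** Condition (7) says that each outer layer would be stable if trained alone. At a balanced minimizer, it allows learning rates up to nearly $L$ times the stability threshold. For a rank-one target, Theorem 2 therefore applies to every admissible constant-step trajectory satisfying (7). For a general target, the time-averaged torque of such a trajectory is $O(\|E\|^2)$ at every level.

One should not expect summable end torques at every rank. Already at depth two, the aligned 2-cycle is unstable to rotations when $\eta(\sigma_1+\sigma_2)>2$ [10].

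Some step condition is necessary in Theorem 2. Take $L=2$, $M=\eta=1$ and scalar weights $x\pm y$. GD multiplies $x$ by $1-R$ and $y$ by $1+R$. From $x^2=(6+3\sqrt2)/4$ and $y^2=(2-\sqrt2)/4$, the residual alternates between $\pm\sqrt2$. This orbit has period four and zero torque, but it is not split (compare [18]). It has $\eta\rho=\sqrt2$, while our threshold at this depth is $1$.

### 3.2 Global Dynamics beyond the Edge of Stability

Now let $L\ge3$ and $d_L=1$, with all other widths arbitrary. The loss (1) is then scalar regression with whitened inputs. After rescaling, $M=v^\top$ with $\|v\|=1$. The flattest minimizers have sharpness $L$ [2], so the stability threshold is $\eta=2/L$.

Let $\mathcal A$ be the set of networks of the form

$$W_\ell=s\,e_\ell e_{\ell-1}^\top+B_\ell,\qquad e_\ell^\top B_\ell=0,\qquad B_\ell e_{\ell-1}=0,\tag{8}$$

with $s>0$ and unit vectors $e_\ell$, where $e_0=v$ and $e_L=1$. On $\mathcal A$, a GD step fixes $e_\ell$ and $B_\ell$ and replaces $s$ by

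$$g(s)=s-\eta s^{L-1}(s^L-1).$$

Plain GD can diverge from a large initialization, so we use a safeguard. Fix $\bar r\in[0.9,1)$ and $\beta>0$, and put

$$\bar\eta(\Theta)=\min\Big\{\eta,\ \frac2{\|W_{L:2}\|^2+\beta}\Big\}.$$

*Safeguarded GD* takes $\eta_t$ to be the first of $\bar\eta,\bar\eta/2,\bar\eta/4,\dots$ for which

$$\eta_t\rho(t)\le\frac\pi{2L}\qquad\text{and}\qquad\|R(t+1)\|\le\bar r .\tag{9}$$

The zero network has $\|R\|=1$. We write $s_t=(P(t)v)^{1/L}$.

**Theorem 3 (Global Alignment and Periodic Orbit).** *For every $K>0$ there is $\beta_0>0$, depending only on $K$ and the architecture, with the following property. Let $0<\beta\le\beta_0$ and $\eta\ge2/L$. For Lebesgue-almost every $\Theta(0)$ with $\|\Theta(0)\|\le K$ and $\|R(0)\|\le\bar r$, safeguarded GD is bounded and satisfies:*

1. *Every limit point lies in $\mathcal A$.*
2. *If $\eta L\le2.7$, then $\eta_t=\eta$ for all large $t$, and $s_{t+1}-g(s_t)\to0$.*
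3. *If $\eta L=2$, then the loss tends to zero.*
4. *If $2<\eta L\le2.1$, then $s_t$ converges to a 2-cycle $s_-<1<s_+$ of $g$. There are fixed $e_\ell,B_\ell$ as in (8) such that*

$$W_\ell(t)-\big(s_t\,e_\ell e_{\ell-1}^\top+B_\ell\big)\to0\qquad\text{for every }\ell .$$

**Sketch of the Proof.** By Proposition 1 and Theorem 2, every limit point is in $\mathcal A$ or is a minimizer. Minimizers outside $\mathcal A$ are unstable, and almost no trajectory accumulates at one. The scalar map then decides the long-run behavior. In the periodic case, (5) makes the distance to the manifold of periodic points square-summable. The symmetry of the Hessian makes the drift along this manifold quadratic in that distance, so the total drift is finite.

**Remarks.** In part 2 the safeguard is a finite warm-up, after which the algorithm is plain GD. The scalar dynamics need not be periodic there. In the large-depth limit, its period-doubling cascade is numerically found to end near $\eta L=2.654$ [10].

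Parts 1 and 3 give an analogue of Conjecture 1 of [1] for generic initializations, at the threshold $2/L$. Part 4 recovers the picture of [1]: exactly one singular value per layer oscillates, and the rest of each matrix converges. We do not claim that this singular value is the largest in its layer.

## 4 Conclusion

Under a step condition compatible with the edge of stability, hidden rotation in a DLN is bounded by end-to-end rotation and initial imbalance. For scalar outputs and whitened inputs, this gives a global description of safeguarded GD, in which the invariant subspace arises from training. At higher rank, exact alignment remains conditional on summable end torques. Removing that condition below the rotational instability, obtaining rates, and treating nonlinear networks are left open.

## References

[1] Anonymous. Benign oscillation within minimal invariant subspaces at the edge of stability. Manuscript.

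[2] A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, Q. Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.

[3] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.

[4] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.

[5] I. Kreisler, M. S. Nacson, D. Soudry, Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. ICML, 2023.

[6] Y. Wang, M. Chen, T. Zhao, M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. ICLR, 2022.

[7] L. Chen, J. Bruna. Beyond the edge of stability via two-step gradient updates. ICML, 2023.

[8] J. Moon. State-dependent Lyapunov analysis of rank-1 matrix factorization. arXiv:2604.26993, 2026.

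[9] L. E. MacDonald, R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.

[10] T. Hofmann. The map behind the flow: Finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.

[11] C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154, 2023.

[12] Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.

[13] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.

[14] L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193, 2024.

[15] S. K. Donaldson. Nahm's equations and the classification of monopoles. Communications in Mathematical Physics 96, 1984.

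[16] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[17] D. Singer. Stable orbits and bifurcation of maps of the interval. SIAM Journal on Applied Mathematics 35, 1978.

[18] S. Liang, G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. Preprint, 2025.

# Appendix

## A Related Work

**Alignment in Deep Linear Networks.** Yaras et al. [11] obtain invariant subspaces from scaled orthogonal initialization. Ji and Telgarsky [12] obtain alignment on separable data, where diverging weights make the imbalance relatively negligible. In our setting the weights stay bounded and the imbalance itself changes.

**Broken Conservation Laws.** It is known that finite steps change the imbalance at second order [13]. Ziyin et al. [14] describe the resulting equilibria under gradient noise. Theorem 1 is a pathwise inequality for finite steps, valid far from equilibrium.

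**Techniques.** Identity (10) below is a form of a standard commutator identity for moment maps. Its second difference in depth is reminiscent of Donaldson's convexity argument for Nahm's equations [15]. The null-set argument in Lemma 3 follows [16]. Lemma 4 uses the Schwarzian derivative as in [17], which [10] applies to these scalar maps. A bundle structure like that of (8) appears for flat minima in [9].

## B Deferred Proofs

### B.1 The Maximum Principle

**Proof of Lemma 1.** By (3), the first-order terms in the update of $D_\ell$ cancel:

$$D_\ell(t+1)=D_\ell(t)+\eta_t^2F,\qquad F=G_{\ell+1}^\top G_{\ell+1}-G_\ell G_\ell^\top .$$

It suffices to prove

$$\langle D_\ell,F\rangle=m_{\ell-1}-2m_\ell+m_{\ell+1}-\|C_\ell\|^2,\tag{10}$$

$$\|F\|^2\le2\rho^2\big(m_{\ell-1}+2m_\ell+m_{\ell+1}+\|C_\ell\|^2\big).\tag{11}$$

*Proof of (10).* Expanding and using (3),

$$\langle D_\ell,F\rangle=\|N_{\ell+1}\|^2+\|N_{\ell-1}\|^2-\|W_{\ell+1}G_\ell\|^2-\|G_{\ell+1}W_\ell\|^2 .$$

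Since $\langle W_{\ell+1}G_\ell,G_{\ell+1}W_\ell\rangle=\langle G_\ell W_\ell^\top,W_{\ell+1}^\top G_{\ell+1}\rangle=\|N_\ell\|^2$, we have

$$\|W_{\ell+1}G_\ell\|^2+\|G_{\ell+1}W_\ell\|^2=\|C_\ell\|^2+2\|N_\ell\|^2 .\tag{12}$$

Finally, $m_j=\|N_j\|^2-\operatorname{tr}(N_j^2)$, and $\operatorname{tr}(N_j^2)$ is independent of $j$ by cyclicity. This proves (10).

*Proof of (11).* Let $\widetilde R=W_{L:\ell+2}^\top R\,W_{\ell-1:1}^\top$, so that $G_\ell=W_{\ell+1}^\top\widetilde R$ and $G_{\ell+1}=\widetilde RW_\ell^\top$. The case $\rho=0$ is trivial, so by homogeneity in $R$ assume $\rho=1$. After padding with zeros and changing orthonormal bases, $\widetilde R=\operatorname{diag}(\tau_i)$ with $0\le\tau_i\le1$.

Let $a_i^\top$ be the rows of $W_{\ell+1}$ and $b_i$ the columns of $W_\ell$. Put $A_{ij}=\langle a_i,a_j\rangle$, $B_{ij}=\langle b_i,b_j\rangle$ and $Q_{ij}=\langle a_i,b_j\rangle$. The Gram matrix of the matrices $b_ib_i^\top-a_ia_i^\top$ is

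$$S_{ij}=A_{ij}^2+B_{ij}^2-Q_{ij}^2-Q_{ji}^2 .$$

It is positive semidefinite, and $\|F\|^2=\sum_{ij}\tau_i^2\tau_j^2S_{ij}$.

We have $N_\ell=\sum_i\tau_ia_ib_i^\top$. By (12) and the AM–GM inequality,

$$\|C_\ell\|^2+2m_\ell=\sum_{ij}\Big[\tfrac{\tau_i^2+\tau_j^2}2(A_{ij}^2+B_{ij}^2)-2\tau_i\tau_jQ_{ij}Q_{ji}\Big]\ge\sum_{ij}\tau_i\tau_jS_{ij}.$$

Also $N_{\ell+1}=\widetilde RQ^\top$ and $N_{\ell-1}=Q^\top\widetilde R$, so (4) gives

$$2(m_{\ell-1}+m_{\ell+1})\ge\sum_{ij}(\tau_i-\tau_j)^2(Q_{ij}^2+Q_{ji}^2).$$

Set $\phi_i=\tau_i\sqrt{2-\tau_i^2}$ and $\varepsilon_{ij}=2\tau_i\tau_j-\tau_i^2\tau_j^2-\phi_i\phi_j$. Rationalizing,

$$\varepsilon_{ij}=\frac{2\tau_i\tau_j(\tau_i-\tau_j)^2}{2-\tau_i\tau_j+\sqrt{(2-\tau_i^2)(2-\tau_j^2)}}\in\big[0,(\tau_i-\tau_j)^2\big].$$

Therefore

$$\|F\|^2=2\tau^\top S\tau-\phi^\top S\phi-\sum_{ij}\varepsilon_{ij}S_{ij}\le2\tau^\top S\tau+\sum_{ij}(\tau_i-\tau_j)^2(Q_{ij}^2+Q_{ji}^2).$$

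The two preceding bounds give (11). ∎

**Proof of Theorem 1.** Divide Lemma 1 by $2(1+\kappa^2)$ and use $(1-\kappa^2)/(1+\kappa^2)=\cos\omega$. Multiply by $w_\ell$ and sum over $\ell$. Since $w_{\ell-1}+w_{\ell+1}=2\cos(\pi/L)w_\ell$ and $w_0=w_L=0$, this gives (5).

Summing over time instead gives

$$2\cos\omega\,T_\ell-T_{\ell-1}-T_{\ell+1}\le\tfrac12\|D_\ell(0)\|^2,\qquad1\le\ell<L.$$

The sequence

$$\max\{T_0,T_L\}\,\frac{\cos(\omega(\ell-L/2))}{\cos(L\omega/2)}$$

solves the homogeneous recurrence and dominates $T_\ell$ at both ends. Subtract it from $T_\ell$, and call the vector of interior differences $y$. Then $(\mathsf Ly)_\ell\le\frac12\|D_\ell(0)\|^2$, where $\mathsf L$ is tridiagonal with diagonal $2\cos\omega$ and off-diagonal $-1$.

The smallest eigenvalue of $\mathsf L$ is $\gamma>0$, and its inverse is entrywise nonnegative by the Neumann series. The entries of $\mathsf L^{-1}$ thus lie in $[0,1/\gamma]$, which proves (6). ∎

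### B.2 Emergence of Invariant Subspaces

**Proof of Theorem 2.** *Boundedness.* Summing (5) shows that the $D_\ell(t)$ are bounded and that $m_\ell(t)$ and $\|C_\ell(t)\|^2$ are summable. There is a constant $c_0$, depending only on the architecture, such that

$$\|\Theta\|^2\le c_0\Big(\sum_\ell\|D_\ell\|+\|P\|^{2/L}\Big).\tag{13}$$

Indeed, both sides are continuous and homogeneous of degree two. The right side vanishes only at $\Theta=0$, because balanced layers have equal norms and satisfy $PP^\top=(W_LW_L^\top)^L$.

Hence the weights are bounded whenever $P$ is. For the loss (1),

$$\|P\|^2-\|M\|\|P\|\le\langle R,P\rangle\le\rho\|W_2\|\|W_1\|\le\frac{\kappa}{\inf_t\eta_t}\|\Theta\|^2 .$$

Together with (13), this bounds $P$.

*Structure of the weights.* At a limit point, every $N_\ell$ is symmetric and every $C_\ell$ vanishes. By (3),

$$N_\ell W_\ell=W_\ell G_\ell^\top W_\ell=W_\ell N_{\ell-1}.$$

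In particular, $N_0$ commutes with $W_1^\top W_1$. For $1\le\ell<L$ we also get

$$D_\ell G_\ell=W_{\ell+1}^\top C_\ell+N_\ell W_\ell-W_\ell N_{\ell-1}=0,$$

and so $D_\ell N_\ell=0$.

Choose an orthonormal basis $U_0$ of $\operatorname{range}N_0$ with $N_0U_0=U_0\Lambda$ and $W_1^\top W_1U_0=U_0\Sigma^2$, where $\Lambda$ and $\Sigma$ are diagonal. Then $\Lambda$ is invertible. We can take $\Sigma$ positive, since $\operatorname{range}N_0\subset\operatorname{range}W_1^\top$. Define $U_\ell=W_\ell U_{\ell-1}\Sigma^{-1}$.

Suppose inductively that $U_{\ell-1}$ is orthonormal, $N_{\ell-1}U_{\ell-1}=U_{\ell-1}\Lambda$, and $W_\ell^\top W_\ell U_{\ell-1}=U_{\ell-1}\Sigma^2$. Then $U_\ell$ is orthonormal, $W_\ell^\top U_\ell=U_{\ell-1}\Sigma$, and $N_\ell U_\ell=U_\ell\Lambda$. If $\ell<L$, it follows that $D_\ell U_\ell=0$, so $W_{\ell+1}^\top W_{\ell+1}U_\ell=U_\ell\Sigma^2$. This closes the induction and gives the required form of every $W_\ell$.

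*Structure of the gradients.* For $\ell<L$, (12) gives $\|W_{\ell+1}G_\ell\|^2=\operatorname{tr}(N_\ell^2)=\|\Lambda\|^2$. On the other hand,

$$U_{\ell+1}^\top W_{\ell+1}G_\ell U_{\ell-1}=\Sigma U_\ell^\top N_\ell U_\ell\Sigma^{-1}=\Lambda .$$

This block carries the whole norm, so $W_{\ell+1}G_\ell=G_{\ell+1}W_\ell=U_{\ell+1}\Lambda U_{\ell-1}^\top$.

Put $\Delta=\Sigma^{-1}\Lambda$. The columns of $G_\ell-U_\ell\Delta U_{\ell-1}^\top$ lie in both $\operatorname{range}W_{\ell+1}^\top$ and $\ker W_{\ell+1}$, so they vanish. The same argument with rows and $W_{L-1}$ treats $G_L$. ∎

**Proof of Proposition 1.** Let $\Pi=I-vv^\top$ and $Z=R\Pi$, so that $P\Pi=Z+E$. By (7), one step changes $\|W_1\Pi\|^2$ by

$$-2\eta_t\langle Z+E,Z\rangle+\eta_t^2\|W_{L:2}^\top Z\|^2\le-\beta\eta_t^2\|Z\|^2+2\eta_t\|E\|\|Z\|\le-\tfrac\beta2\eta_t^2\|Z\|^2+\tfrac2\beta\|E\|^2 .$$

Hence

$$\sum_{t<n}\eta_t^2\|Z\|^2\le\frac2\beta\|W_1(0)\|^2+\frac{4n}{\beta^2}\|E\|^2 .\tag{14}$$

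The same bound, with $W_L(0)$, holds for $Z'=(I-uu^\top)R$. If $d_L=1$, then $Z'=0$.

The matrix $R'=R-(u^\top Rv)uv^\top$ satisfies $\|R'\|^2\le\|Z\|^2+\|Z'\|^2$. Up to symmetric matrices, $N_0=M^\top R'$ and $N_L=R'M^\top$. Thus $m_0,m_L\le2\sigma_1^2\|R'\|^2$, and the claim follows. ∎

### B.3 Global Dynamics beyond the Edge of Stability

Put $h=\eta L$, $x_\ell=W_{\ell:1}v$ and $\delta_\ell=W_{L:\ell+1}^\top$. Write $R^\top=rv+z$ with $z\perp v$. Along the trajectory,

$$\langle\delta_\ell,x_\ell\rangle=Pv\ge1-\bar r>0 .$$

On $\mathcal A$ we have $\rho=s^{L-2}|s^L-1|$ and $\|W_{L:2}\|=s^{L-1}$.

**Lemma 2 (A Priori Bounds).** *There is $\beta_0\in(0,\frac12]$ such that, for $\beta\le\beta_0$, every trajectory with $\|\Theta(0)\|\le K$ and $\|R(0)\|\le\bar r$ satisfies*

$$\sup_t\beta\|\Theta(t)\|^2<1,\qquad\inf_t\eta_t>0,\qquad\sum_t\epsilon_t^2<\infty,$$

*where $\epsilon^2=\|z\|^2+\sum_\ell m_\ell+\sum_\ell\|C_\ell\|^2$. Every limit point is a global minimizer or lies in $\mathcal A$.*

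*Proof.* Sufficiently small steps pass (9), since they do not increase the loss. So the algorithm is well defined. Its steps are admissible with $\kappa=\pi/(2L)$, and they satisfy the first condition in (7).

Proposition 1 and (5) give $\mathcal H(t)\le c_1/\beta$ for $\beta\le\frac12$. Then (13) gives $\|\Theta(t)\|^2\le c_2\beta^{-1/2}$. Both constants depend only on $K$ and the architecture. Choose $\beta_0$ with $c_2\sqrt{\beta_0}<1$.

On this bounded set, $\bar\eta$ is bounded below. By the descent lemma, all steps below a fixed size pass (9). Hence $\inf_t\eta_t>0$, and summability follows from (14) and Theorem 2.

A limit point is split, has $z=0$, and has $k\le d_L=1$. If $k=1$, it lies in $\mathcal A$. If $k=0$, then $G_1=\delta_1R=0$ with $\delta_1\ne0$, so $R=0$. ∎

Let $J$ be the Jacobian of $\Theta\mapsto P^\top$. Then

$$JJ^\top=\sum_{\ell=1}^L\|\delta_\ell\|^2W_{\ell-1:1}^\top W_{\ell-1:1}\succ0,\qquad\lambda:=v^\top JJ^\top v=\sum_{\ell=1}^L\|\delta_\ell\|^2\|x_{\ell-1}\|^2 .$$

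At a minimizer, $\langle\delta_\ell,x_\ell\rangle=1$, so AM–GM and Cauchy–Schwarz give $\lambda\ge L$. Equality forces $\delta_\ell=x_\ell$ to be unit vectors, which means $\Theta\in\mathcal A$. At a minimizer that is a limit point, Lemma 2 also gives

$$\lambda\ge\|\delta_1\|^2+\|W_L\|^{-2}>\|\delta_1\|^2+\beta .$$

Call a minimizer *unstable* if $\bar\eta\lambda>2$. We have shown that a limiting minimizer is unstable unless $h=2$ and it lies in $\mathcal A$.

**Lemma 3 (Unstable Minimizers).** *Only a null set of initializations has the following property: some limit point $\Theta^*$ is an unstable minimizer, and all limit points near $\Theta^*$ are minimizers.*

*Proof.* We first show that such a trajectory converges to $\Theta^*$. On a small closed ball $\mathcal B$ around $\Theta^*$, the step $\bar\eta$ passes (9). Writing $+$ for the next iterate,

$$r^+=(1-\bar\eta\lambda)r+O(\|z\|+\|R\|^2).$$

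After shrinking $\mathcal B$, we get $(r^+)^2\ge(1+c)r^2-c'\|z\|^2$ for some $c,c'>0$. If $\Theta(t)\in\mathcal B$ for $a\le t<b$, summation gives

$$c\sum_{t=a}^{b-1}r_t^2\le r_b^2+c'\sum_{t\ge a}\|z_t\|^2 .$$

By hypothesis, $R(t)\to0$ along the times spent in $\mathcal B$. Also $\|R(b)\|=O(\|R(b-1)\|)$. Thus $\sum_{t=a}^{b}\|R(t)\|^2\to0$ as $a\to\infty$, uniformly in $b$.

Define $\chi(\Theta)=\Theta-J^\top(JJ^\top)^{-1}R^\top$. Since $\Theta^+-\Theta=-\bar\eta J^\top R^\top$, Taylor expansion gives $\chi(\Theta^+)-\chi(\Theta)=O(\|R\|^2)$. Therefore $\|\Theta(b)-\Theta(a)\|\to0$, uniformly in $b$. Take $a$ along a subsequence with $\Theta(a)\to\Theta^*$. The trajectory then eventually stays in $\mathcal B$ and converges to $\Theta^*$.

We now show that such convergence is exceptional. Near $\Theta^*$, the update is an arbitrarily small Lipschitz perturbation of its linearization $I-\bar\eta(\Theta^*)J^\top J$. This symmetric matrix has an eigenvalue below $-1$. Let $E^u$ be the span of its eigenvectors with eigenvalues of modulus greater than one.

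Suppose two distinct points differ at least as much in $E^u$ as in $(E^u)^\perp$. While both orbits stay in a small ball, this property persists and the $E^u$ difference grows geometrically. The points whose orbits never leave the ball therefore lie on a Lipschitz graph over $(E^u)^\perp$, which is null. Countably many such open balls cover the unstable minimizers.

Finally, each step applies one of the countably many rational maps

$$\Theta-2^{-j}\eta\nabla f,\qquad\Theta-\frac{2^{1-j}\nabla f}{\|W_{L:2}\|^2+\beta}.$$

Since $L\ge3$, each has Jacobian $I$ at the origin, and so is nonsingular almost everywhere. Preimages of null sets under these maps are null. A countable union over their finite compositions finishes the proof. ∎

**Proof of Theorem 3, part 1.** A limit point outside $\mathcal A$ is an unstable minimizer. Since $\mathcal A$ is closed in $\{P\ne0\}$, all nearby limit points are minimizers too. Lemma 3 applies. ∎

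**Proof of part 2.** Let $Y\subset(0,\infty)$ be the compact set of limit values of $s_t$. Every limit point is the image of a limit point under an admissible step of size in $(0,\eta]$. Such a step keeps $s$ positive and decreases it when $s>1$. Hence $\max Y\le\max_{(0,1]}g$.

For $s\le1$, put $u=s^{L-1}$. We have $(L-1)(s-1)\le u-1$ and $\frac{L-1}L(1-s^L)\le1-u$. So

$$(L-1)(g(s)-1)\le(1-u)(hu-1)\le\frac{(h-1)^2}{4h}<0.27 .$$

Every $s\le\max_{(0,1]}g$ thus has $u=s^{L-1}<e^{0.27}$ and $s^L<e^{0.405}<1.5$. We check that the full step $\eta$ passes every test strictly at every limit point.

- *The cap.* We have $2/(u^2+\beta)>2/2.22>0.9\ge\eta$.
- *Admissibility.* Since $L\ge3$, we have $L\eta\rho=h|u^2-s^{L-2}|\le h|u^2-\sqrt u|$. This is below $1.28$ for $u\le1$ and below $1.55$ for $1\le u\le e^{0.27}$. Both bounds are less than $\pi/2$.
- *The loss.* If $s<1$, then $1-\bar r\le s^L<g(s)^L<1.5$. If $s\ge1$, then $1.5>g(s)^L>(1-\frac\pi{2L})^L\ge(1-\frac\pi6)^3>0.1$.

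By compactness, $\eta_t=\eta$ for all large $t$. Continuity then gives $s_{t+1}-g(s_t)\to0$ and $g(Y)=Y$. ∎

**Lemma 4 (The Scalar Map).** *Let $2\le h\le2.1$. The map $g$ has a unique positive critical point $c<1$, and it maps $I=[c,g(c)]$ into itself. Let $g_2=g\circ g$.*

- *If $h=2$, then $|g_2(s)-1|<|s-1|$ on $I\setminus\{1\}$.*
- *If $h>2$, then every orbit in $I\setminus\{1\}$ tends to one 2-cycle $s_-<1<s_+$, and $0<g_2'(s_\pm)<1$.*

*Proof.* Write

$$q(s):=-g'(s)=s^{2L-2}\big[\eta(2L-1)-\eta(L-1)s^{-L}-s^{2-2L}\big].$$

The bracket is increasing and concave. So $q$ has one positive zero $c$, and $(\log q)''<0$ on $(c,\infty)$. On that interval $(2L-1)s^L>L-1$, and direct differentiation gives $q''>0$. Set

$$k=q(1)=h-1\in[1,1.1],\qquad\nu=\frac{q'(1)}k=\frac{3h(L-1)}k\le6(L-1).$$

At $u=s^{L-1}=0.77$ we have $q\le h\big[2u^2-u+(u-u^2)/3\big]-1<0$. Hence $0.77<c^{L-1}<1$, and $x:=\nu(1-c)<-6\log0.77<1.6$.

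Convexity of $q$ gives $g(c)-1=\int_c^1q\le k(1-c)/2$. Log-concavity gives $q(s)\le ke^{\nu(s-1)}$. Therefore

$$\frac{1-g_2(c)}{1-c}\le\frac{k(e^{kx/2}-1)}x\le\frac{1.1(e^{0.88}-1)}{1.6}<1 .$$

Thus $g_2(c)>c$. It follows that $g(I)\subset I$ and that $g_2$ is increasing on $I$.

The function $q^{-1/2}$ has positive second derivative, which says that $g$ has negative Schwarzian derivative on $(c,\infty)$. This property is preserved by composition [17]. So $(g_2')^{-1/2}$ is strictly convex on $(c,g(c)]$.

If $h=2$, then $g_2'(1)=1$ and $g_2''(1)=0$. Hence $g_2'<1$ elsewhere on $I$, which proves the first claim.

If $h>2$, then $g_2'(1)>1$. Since $g_2(c)>c$, there is a fixed point $s_-\in(c,1)$ of $g_2$, and $s_+=g(s_-)>1$ is another. By Rolle's theorem, $g_2'=1$ somewhere in each of $(s_-,1)$ and $(1,s_+)$. Strict convexity then gives $g_2'(s_\pm)<1$ and excludes further fixed points. Orbits of $g_2$ are monotone, so those in $I\setminus\{1\}$ converge to $s_-$ or $s_+$. ∎

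**Proof of part 3.** For $2\le h\le2.1$ we have $Y\subset I$. Indeed, $\max Y\le g(c)$. Also $\min Y=g(s)$ for some $s\in Y$, and $s<c$ is impossible because it would give $g(s)>s$.

If $h=2$, then $g_2(Y)=Y$ and Lemma 4 force $Y=\{1\}$. Since $z\to0$, the loss tends to zero. ∎

**Proof of part 4.** By Lemma 3, $Y\ne\{1\}$ for almost every initialization. By Lemma 4, the closed invariant set $Y$ then contains the 2-cycle. Since $g_2$ contracts near $s_\pm$ and $s_{t+1}-g(s_t)\to0$, the sequence $s_t$ converges to this cycle. Shift time so that $s_{2t}\to s_-$, and let

$$\mathcal C=\{\Theta\in\mathcal A:s=s_-\}.$$

*Step 1: the distance to $\mathcal C$ is square-summable.* For large $t$, the quantities $|r|$, $\|x_\ell\|$ and $\|\delta_\ell\|$ are bounded above and away from zero. Put $s=s_t$, $e_\ell=x_\ell/\|x_\ell\|$ and $\alpha_\ell=\|x_\ell\|/\|x_{\ell-1}\|$. Then $W_\ell e_{\ell-1}=\alpha_\ell e_\ell$ and $\prod_\ell\alpha_\ell=s^L$.

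The matrix $N_\ell=r\delta_\ell x_\ell^\top+O(\|z\|)$ is symmetric up to $O(\epsilon)$. Hence $\delta_\ell=s^Le_\ell/\|x_\ell\|+O(\epsilon)$. Using $W_\ell^\top\delta_\ell=\delta_{\ell-1}$, we obtain

$$W_\ell^\top e_\ell=\alpha_\ell e_{\ell-1}+O(\epsilon),\qquad G_\ell=\frac{rs^L}{\alpha_\ell}e_\ell e_{\ell-1}^\top+O(\epsilon).$$

Consequently,

$$e_{\ell+1}^\top C_\ell e_{\ell-1}=rs^L\Big(\frac{\alpha_{\ell+1}}{\alpha_\ell}-\frac{\alpha_\ell}{\alpha_{\ell+1}}\Big)+O(\epsilon).$$

Thus $\alpha_\ell=s+O(\epsilon)$ for all $\ell$, and $\operatorname{dist}(\Theta(t),\mathcal A)=O(\epsilon_t)$.

It follows that $s_{t+1}=g(s_t)+O(\epsilon_t)$. So for some $\mu<1$ and all large $t$,

$$|s_{2t+2}-s_-|\le\mu|s_{2t}-s_-|+O(\epsilon_{2t}+\epsilon_{2t+1}).$$

Lemma 2 now gives

$$\sum_t\operatorname{dist}(\Theta(2t),\mathcal C)^2<\infty .\tag{15}$$

*Step 2: a positive form on the tangent space.* Let $\Psi$ be the plain GD map. The set $\mathcal C$ is a closed embedded manifold, parametrized by $(e_\ell,B_\ell)$, and it consists of fixed points of $\Psi^2$. Its tangent vectors come from rotating the hidden spaces and varying the $B_\ell$. They have the form $\xi=\xi(s_-)$, where

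$$\xi_\ell(s)=(sy_\ell-B_\ell y_{\ell-1})e_{\ell-1}^\top+e_\ell(sy_{\ell-1}-B_\ell^\top y_\ell)^\top+Z_\ell .$$

Here $y_\ell\perp e_\ell$, $y_0=y_L=0$, $e_\ell^\top Z_\ell=0$ and $Z_\ell e_{\ell-1}=0$. On $\mathcal C$, the map $\Psi$ only replaces $s_-$ by $s_+$, so $D\Psi\,\xi=\xi(s_+)$.

Put $\bar s=(s_-+s_+)/2$, $p_\ell=\|B_\ell y_{\ell-1}\|$ and $q_\ell=\|B_\ell^\top y_\ell\|$. Then

$$\langle\xi,D\Psi\,\xi\rangle=\sum_{\ell=1}^L\Big[2s_-s_+\|y_\ell\|^2+p_\ell^2+q_\ell^2-4\bar s\,y_\ell^\top B_\ell y_{\ell-1}+\|Z_\ell\|^2\Big].$$

We have $(y_\ell^\top B_\ell y_{\ell-1})^2\le\|y_\ell\|\|y_{\ell-1}\|p_\ell q_\ell$ and $p_\ell^2+q_\ell^2\ge2p_\ell q_\ell$. So the three middle terms sum to at least $-2\bar s^2\|y_\ell\|\|y_{\ell-1}\|$. Since $y_0=y_L=0$, we also have $\sum\|y_\ell\|\|y_{\ell-1}\|\le\cos(\pi/L)\sum\|y_\ell\|^2$. Therefore

$$\langle\xi,D\Psi\,\xi\rangle\ge2\Big(s_-s_+-\bar s^2\cos\frac\pi L\Big)\sum_\ell\|y_\ell\|^2+\sum_\ell\|Z_\ell\|^2 .$$

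Admissibility gives $s_+-s_-\le\frac\pi{2L}s_-$, and hence $s_-s_+/\bar s^2\ge1-(\frac\pi{4L})^2>\cos\frac\pi L$. The form is thus positive definite on the tangent space, whatever the size of the $B_\ell$.

*Step 3: convergence.* At $\Theta\in\mathcal C$, let $\mathcal T$ be the tangent space, and put $J_0=D\Psi(\Theta)$ and $J_1=D\Psi(\Psi(\Theta))$. Both matrices are symmetric, and $J_1J_0$ is the identity on $\mathcal T$.

By Step 2, $\mathcal E=(J_0\mathcal T)^\perp$ is a complement of $\mathcal T$, and it depends smoothly on $\Theta$. It is invariant under $J_1J_0$, since for $\xi\in\mathcal T$ and $n\in\mathcal E$,

$$\langle J_0\xi,J_1J_0n\rangle=\langle J_1J_0\xi,J_0n\rangle=\langle\xi,J_0n\rangle=\langle J_0\xi,n\rangle=0 .$$

Let $\mathsf p$ be the smooth projection onto $\mathcal C$ along $\mathcal E$, defined on a tubular neighborhood. The map $\mathsf p\circ\Psi^2-\mathsf p$ vanishes on $\mathcal C$. Its derivative there vanishes on both $\mathcal T$ and $\mathcal E$. Since the trajectory is bounded, for all large $t$,

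$$\|\mathsf p(\Theta(2t+2))-\mathsf p(\Theta(2t))\|=O\big(\operatorname{dist}(\Theta(2t),\mathcal C)^2\big).$$

By (15), $\mathsf p(\Theta(2t))$ converges. Hence $\Theta(2t)$ converges to a point of $\mathcal C$, and $\Theta(2t+1)$ converges to its image under $\Psi$. The two limits have the same $e_\ell$ and $B_\ell$. ∎
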